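# ON THE COST OF CONSISTENCY IN RANDOM CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every directed acyclic graph (DAG) has a distribution whose dependencies are exactly those given by d-separation. We ask how many bits per variable such a distribution needs, over finite domains, if each dependency must carry one bit of information. For a random DAG with $n$ nodes and link probability $p$, we determine this cost up to a polynomial factor and a constant in the exponent. With probability tending to one, it is polynomial when $np\le1$. It is exponential in $\varepsilon^3n$ when $np=1+\varepsilon$, $\varepsilon\to0$ and $\varepsilon^3n\to\infty$. It is exponential in $1/p$ when $np\ge d$ for a fixed $d>1$ and $p\to0$, and polynomial again when $p=\Omega(1/\log n)$. Hence almost every DAG of fixed average degree above one requires a domain of doubly exponential size. For such a DAG, every binary or nonsingular normal model has an exponentially weak dependency.

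## INTRODUCTION AND SUMMARY OF RESULTS

[Geiger & Pearl, 1988] proved that DAGs are *consistent*: each DAG is a perfect map of some distribution. Their proof builds one distribution per dependency and combines them by an Armstrong product $\otimes$, in which each variable becomes the tuple of its values in independent factors. They noted that this leaves the domains unrestricted, and conjectured that normal or binary variables suffice. The conjecture was confirmed in [Spirtes et al., 1993] and [Meek, 1995], and related genericity results for other classes appear in [Boeken et al., 2024].

These results make the dependencies nonzero but do not say how strong they can be. A lower bound on their strength is known as *strong faithfulness* [Zhang & Spirtes, 2003], and it is used in the analysis of structure learning [Kalisch & Bühlmann, 2007]. The closest earlier work is [Uhler et al., 2013], which bounds the volume of the normal parameters that violate strong faithfulness. It gives lower bounds for trees, cycles and certain bipartite graphs, and simulations for sparse graphs. Such bounds show that randomly chosen parameters tend to fail. They leave open whether a model builder, free to choose both the parameters and the domains, can succeed.

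The product $\otimes$ does succeed, at a price. With a suitable finite factor for each dependency, it gives every dependency one bit of information and uses $2^{O(n)}$ bits per variable. We consider three questions about this price.

1. Which features of a DAG allow a cheaper construction?
2. Which features rule one out?
3. What is the price for a typical DAG?

Our answers are these.

1. The cost is at most $n^3$ times the number of ancestral sets. It is also at most $n^32^r$ if no component has more than $r$ independent cycles.
2. Take nodes none of which is an ancestor of another, and join two of them when they share an ancestor. If this graph has bounded degree, the cost is at least exponential in its treewidth.
3. For random DAGs these bounds meet, up to a polynomial factor and a constant in the exponent. The cost is polynomial exactly when
$$\min\{\,n\max(np-1,0)^3,\ 1/p\,\}=O(\log n).$$

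Thus dense random DAGs admit a large improvement of the product construction. At any fixed average degree above one, only the constant in the exponent can be improved.

Several ingredients come from elsewhere. One construction below is a parity version of the path construction of Geiger and Pearl. The other adapts the Benaloh–Rudich secret sharing scheme for graph connectivity (see [Beimel, 2011]). Accumulating entropy by the chain rule is a standard method for lower bounds in secret sharing [Csirmaz, 1997]. The random DAG model goes back to [Barak & Erdős, 1984], and the partition generating function that we use appears in its study in [Alon et al., 1994]. Results on treewidth and random graphs are quoted where needed.

## COST AND STRUCTURE

Let $D$ be a DAG on $n$ nodes. Every node counts as its own ancestor, and $An(S)$ is the set of ancestors of the nodes in $S$. A set $S$ is *ancestral* if $An(S)=S$. It is an *antichain* if no member is an ancestor of another. The *skeleton* of $D$ is its underlying undirected graph, and a *collider* on a path is a head-to-head node.

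A distribution *obeys* $D$ if $D$ is an I-map of it. A *dependency* of $D$ is a triple $(X,Z,Y)$ of disjoint sets such that $Z$ does not d-separate $X$ from $Y$. We write $H$ for entropy and $M(X;Y\mid Z)$ for conditional mutual information, both in bits.

**Definition:** The *strength* of a dependency $(X,Z,Y)$ in $P$ is $M(X;Y\mid Z)$. The *margin* $\mu(P)$ is the least strength of a dependency of $D$. The *cost* of $D$ is
$$\kappa(D)=\inf_P\ \frac{\max_v H(v)}{\mu(P)},$$
where $P$ ranges over the distributions on finite domains that obey $D$ and have positive margin. A DAG without links has cost 1.

Every dependency contains an *elementary* one $(a,Z,b)$, with single nodes $a$ and $b$, whose strength is no greater. It therefore suffices to consider these. If a distribution obeying $D$ has margin $\delta$, then some variable has at least $2^{\delta\kappa(D)}$ values.

A small example shows why dependencies compete. Let $a$, $s$ and $s'$ be the parents of $c$. Both $(a,c,s)$ and $(a,\{c,s\},s')$ are dependencies, and
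$$M(a;s\mid c)+M(a;s'\mid c,s)=M(a;s,s'\mid c)\le H(a).$$
One of them receives at most half of the information in $a$. To obtain an exponential loss we must repeat this division many times, while preventing the discarded information from returning around a cycle. Large treewidth provides the room to do so.

**Definition:** For an antichain $C$, the graph $G_C$ has vertex set $C$ and joins two nodes when they have a common ancestor. Let $m(D)$ be the largest value of
$$\lfloor t/(4\Delta)\rfloor-2\Delta$$
over all antichains $C$, where $t$ is the treewidth of $G_C$ and the integer $\Delta\ge1$ bounds its degrees.

**Definition:** The random DAG $D(n,p)$ has nodes $1,\dots,n$ and contains each link $i\to j$ with $i<j$ independently with probability $p$. An event holds *whp* if its probability tends to one as $n\to\infty$.

**Theorem 1 (construction):** Suppose that $D$ has $\nu$ ancestral sets and that each component of its skeleton has cycle rank at most $r$. Then some distribution obeying $D$ gives every dependency strength at least 1, and each of its variables is a string of at most $n^3\min\{\nu,2^r\}$ bits.

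**Theorem 2 (obstruction):** Suppose that $m=m(D)\ge0$ and that $P$ obeys $D$.

(a) If $P$ has finite domains, then $\mu(P)\le2^{-m}H(a)$ for some node $a$. Hence $\kappa(D)\ge2^m$.

(b) If $P$ is a nonsingular normal distribution, then some elementary dependency has partial correlation at most $2^{(1-m)/3}$ in absolute value.

**Theorem 3 (random DAGs):** Let $D=D(n,p)$ with $p=p(n)>0$. The following statements hold whp.

(a) If $np\le1+O(n^{-1/3})$, then $\kappa(D)\le n^4$.

(b) If $np=1+\varepsilon$ with $\varepsilon\to0$ and $\varepsilon^3n\to\infty$, then
$$2^{\Omega(\varepsilon^3n)}\le2^{m(D)}\le\kappa(D)\le n^3\,2^{O(\varepsilon^3n)}.$$

(c) If $np\ge d$ for a fixed $d>1$ and $p\to0$, then
$$2^{\gamma/p}\le2^{m(D)}\le\kappa(D)\le n^5e^{\pi^2/(6p)},$$
where $\gamma>0$ depends only on $d$. The last inequality holds whp for every $p(n)>0$.

Theorem 3 is the main result. All its upper bounds come from Theorem 1, so they bound the number of bits per variable at margin at least 1. The two bounds of Theorem 1 explain the two cheap regimes: a very sparse DAG has few cycles, and a dense random DAG has few ancestral sets. The three theorems are proved in the appendix.

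## EXTENSIONS AND ELABORATIONS

We first identify the densities at which the cost is polynomial. Put
$$g=\min\{\,n\max(np-1,0)^3,\ 1/p\,\}.$$

**Theorem 4:** There is a constant $k$ with $\kappa(D(n,p))\le n^k$ whp if and only if $g=O(\log n)$.

**Proof:** Suppose that $g\le c\log n$. For each $n$, either $1/p\le c\log n$ or $np\le1+(c\log n/n)^{1/3}$. In the first case, the upper bound of Theorem 3(c) is polynomial. In the second, note that the largest cycle rank of a component cannot decrease when links are added. The proof of Theorem 3(b) bounds it by $O(\log n)$ at $np=1+(c\log n/n)^{1/3}$, so Theorem 1 applies.

Otherwise, $g/\log n\to\infty$ along a subsequence. There $p\to0$ and $n(np-1)^3\to\infty$. Pass to a further subsequence on which $np-1$ either tends to zero or is bounded away from zero. Theorem 3(b) or 3(c) gives $\kappa\ge2^{\Omega(g)}$ whp along it. □

We next return to the two classes of distributions in the conjecture of Geiger and Pearl.

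**Theorem 5:** For each $d>1$ there is a $c>0$ such that, if $np\ge d$ and $p\to0$, then whp $D(n,p)$ has all of the following properties.

1. Every distribution on finite domains that obeys it with margin $\delta$ has a variable with at least $2^{\delta2^{c/p}}$ values.
2. Every binary distribution that obeys it has margin at most $2^{-c/p}$.
3. Every nonsingular normal distribution that obeys it has an elementary dependency with partial correlation at most $2^{-c/p}$ in absolute value.

**Proof:** Theorem 3(c) gives $m(D)\ge\gamma/p$. Apply Theorem 2 and take $c=\gamma/4$. □

For $p=d/n$, the third statement says that, for a fixed $\lambda>0$ or even a subexponentially small one, the set of $\lambda$-strong-faithful normal distributions is whp *empty*. No restriction is placed on the coefficients or the noise variances.

The distributions of Theorem 1 have zeros, but this is inessential. Mix each conditional probability table with a sufficiently small multiple of the uniform table. The result obeys $D$, is strictly positive, has the same domains and, by continuity, has margin at least $1/2$.

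These results have two limits. For binary and normal variables we prove only the obstruction, with no matching construction. Also, the weak dependencies that we find have large conditioning sets. They do not rule out the restricted form of strong faithfulness that suffices for the PC algorithm (see [Uhler et al., 2013]).

## APPENDIX

### Proof of Theorem 1

Under $\otimes$, strengths add and the lengths of the variables add. A product of distributions obeying $D$ also obeys $D$. We give two families of distributions, of sizes at most $n^2\nu$ and $n^22^r$, each using at most $n$ bits per variable. In either family, every elementary dependency has strength at least 1 in some member. Taking the product of the smaller family proves the theorem.

In both constructions a node computes its value from its parents' values and fresh random bits, so the distributions obey $D$. Arithmetic is modulo 2.

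**One distribution per ancestral set and pair of nodes.** Fix an ancestral set $W$ and distinct $a,b\in W$. Nodes outside $W$ are constant. Each node of $W$ holds one bit for each of its outgoing links within $W$. A node with no such link is a *sink* and holds a single *drain bit* instead. In addition, $a$ and $b$ hold independent fair bits $\xi_a$ and $\xi_b$.

Each node $v\in W$ chooses its outgoing bits, or its drain bit, uniformly subject to
$$\sum(\text{outgoing or drain bits of }v)=\sum(\text{bits on links into }v)+\xi_v,\tag{1}$$
where $\xi_v=0$ for $v\ne a,b$. The joint distribution is uniform on the solutions of the linear system (1).

Let $(a,Z,b)$ be a dependency and take $W=An(Z\cup\{a,b\})$. Every sink of $W$ lies in $Z\cup\{a,b\}$. Let $\alpha$ be $\xi_a$ plus the drain bit of $a$, if it has one, and define $\alpha'$ likewise for $b$. Summing (1) over $W$ shows that $\alpha+\alpha'$ is the sum of the drain bits in $Z$. It is therefore determined by $Z$.

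An active path from $a$ to $b$ lies in $W$. Set the bits on its links, and also $\xi_a$ and $\xi_b$, to 1, and set all other bits to 0. This is a solution of (1). The nodes of $Z$ on the path are colliders, so all bits held by $Z$ are 0 in this solution. Adding it to the random solution preserves the distribution, leaves $Z$ unchanged and flips $\alpha$. Thus $\alpha$ is uniform given $Z$, and
$$M(a;b\mid Z)\ge M(\alpha;\alpha'\mid Z)=1.$$

**One distribution per path.** Fix a path from $a$ to $b$, with colliders $h_1,\dots,h_k$ in that order. Deleting the colliders leaves $k+1$ segments, numbered $0,\dots,k$, each with a unique source. The source of segment $i$ draws a fair bit $\xi_i$, which is copied along the segment. The collider $h_i$ computes $\eta_i=\xi_{i-1}+\xi_i$, and every descendant of $h_i$ also records $\eta_i$.

Suppose the path is active given $Z$. Then $Z$ contains no node of a segment, and it contains a descendant of each collider. So $Z$ reveals exactly $\eta_1,\dots,\eta_k$. Given these bits, $\xi_0$ is uniform and determines $\xi_k$. Hence $M(a;b\mid Z)\ge1$.

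Two paths with the same ends differ by an element of the cycle space of their component. There are therefore at most $n^22^r$ paths. □

### Proof of Theorem 2

Fix an antichain $C$ attaining $m$, with parameters $t$ and $\Delta$. In this proof, adjacency refers to $G=G_C$, and $N[S]$ consists of $S$ and its neighbors in $G$.

By [Seymour & Thomas, 1993], a graph of treewidth $t$ has a *haven* of order $t+1$. This is a map $\beta$ that assigns to each vertex set $B$ with $|B|\le t$ a component $\beta(B)$ of $G-B$, with
$$\beta(B')\subseteq\beta(B)\quad\text{whenever }B\subseteq B'.$$
A *position* is a pair $(x,B)$ such that $|B|\le t$, $x\in B$, and $x$ is adjacent to $\beta(B)$.

**Claim 1.** Let $(x,B)$ be a position with $|B|\le t-7\Delta^2$, and put $R=\beta(B)$. There are a connected set $U$ with $x\in U\subseteq R\cup\{x\}$, and positions $(y_1,B_1)$ and $(y_2,B_2)$ with $y_1\ne y_2$, such that for $i=1,2$:

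- $y_i$ lies in $R\setminus U$ and is adjacent to $U$;
- $|B_i|\le|B|+4\Delta$;
- $R_i=\beta(B_i)$ is contained in $R$, and neither meets nor is adjacent to $U\cup\{y_{3-i}\}$.

*Proof of claim 1:* For $U\subseteq R\cup\{x\}$, let $\partial U$ be the set of vertices of $R\setminus U$ adjacent to $U$. Call $U$ *thin* if it is connected, contains $x$, has $|\partial U|\le2\Delta$, and is disjoint from $\beta(B\cup\partial U)$.

The set $\{x\}$ is thin. Let $U_0$ be a maximal thin set. It misses part of $R$, and $R\cup\{x\}$ is connected, so there is a vertex $u\in\partial U_0$. Put
$$U=U_0\cup\{u\},\qquad B^*=B\cup\{u\}\cup N[\partial U],\qquad Y=\beta(B^*).$$
Then $|\partial U|\le3\Delta-1$ and $|B^*|\le|B|+3\Delta^2+2\Delta$. Since $B^*$ contains $B\cup\partial U_0$ and $u$, we have $Y\subseteq R\setminus U$.

We show that $G[R\setminus U]$ has $2\Delta+1$ disjoint paths from $\partial U$ to $Y$. If not, Menger's theorem gives a set $J\subseteq R\setminus U$ of at most $2\Delta$ vertices meeting all such paths. Let $U'$ be the component of $G[R\cup\{x\}]-J$ containing $U$. Then $\partial U'\subseteq J$ and $U'\cap Y=\emptyset$.

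Since $|B^*\cup J|\le|B|+7\Delta^2\le t$, the set $\beta(B^*\cup J)$ is defined. It lies in both $Y$ and $\beta(B\cup\partial U')$. So the connected set $\beta(B\cup\partial U')\subseteq R$ has a vertex outside $U'$. As it avoids $\partial U'$, it avoids $U'$ altogether. Thus $U'$ is thin and strictly contains $U_0$, a contradiction.

Shorten the $2\Delta+1$ paths $Q_j$ so that each meets $\partial U$ only in its first vertex $y_j$. Each $y_j$ has a neighbor in $U$, so it is adjacent to at most $\Delta-1$ other paths. Because
$$(2\Delta+1)(\Delta-1)<\binom{2\Delta+1}{2},$$
we can number the paths so that $y_1$ is not adjacent to $Q_2$ and $y_2$ is not adjacent to $Q_1$. Set
$$B_i=B\cup\{u\}\cup\partial U\cup N[y_{3-i}].$$
Then $|B_i|\le|B|+4\Delta$ and $B\cup\partial U_0\subseteq B_i\subseteq B^*$. It follows that $R_i$ contains $Y$, lies in $R$, and avoids $U$, $\partial U$ and $N[y_{3-i}]$. Finally, $Q_i-y_i$ is nonempty, avoids $B_i$ and ends in $Y$. It therefore lies in $R_i$, which makes $(y_i,B_i)$ a position. □

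**States.** Choose $w\in\beta(\emptyset)$ and put $B_0=N[w]$. Since $\beta(\emptyset)$ is connected, some $a\in B_0$ is adjacent to $\beta(B_0)$. This $a$ differs from $w$, so it is a neighbor of $w$. It remains fixed from now on.

A *state* consists of a position $(x,B)$, a set $T\subseteq C$ containing $a$ and $x$, and a set $Z$ of nodes of $D$ not containing $a$. Writing $R=\beta(B)$, we require:

(i) $R$ is disjoint from $T$ and is not adjacent to $T\setminus\{x\}$;

(ii) $Z\subseteq An(T\setminus\{x\})\cup\{x\}$;

(iii) $G[T]$ has a path from $a$ to $x$ whose vertices other than $a$ lie in $Z$, and no vertex of this path has a proper ancestor in $Z$.

By (i) and the definition of $G$, the set $An(R)$ is disjoint from $An(T\setminus\{x\})$. It does not contain $x$, because $C$ is an antichain. Thus $An(R)$ avoids both $a$ and $Z$. The *value* of the state is
$$\Phi=M(a;An(R)\mid Z).$$
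The initial state has position $(a,B_0)$, $T=\{a\}$ and $Z=\emptyset$. Denote its value by $\Phi_0$.

**Claim 2.** For every state there is a dependency $(a,Z,b)$ of strength at most $\Phi$.

*Proof of claim 2:* Choose $b\in R$ adjacent to $x$, and extend the path in (iii) to $b$. Replace each of its edges by a route in $D$ that goes up to a common ancestor and then down. In the resulting walk, the colliders are the interior vertices of the extended path, and they lie in $Z$. Every other interior node is a proper ancestor of a vertex of that path, so it is outside $Z$. A walk with these two properties implies d-connection, by the standard walk form of the criterion. Since $b\in An(R)$, the strength is at most $\Phi$. □

**Claim 3.** A state with $|B|\le t-7\Delta^2$ has two successor states, with $|B_i|\le|B|+4\Delta$, whose values satisfy $\Phi_1+\Phi_2\le\Phi$.

*Proof of claim 3:* Apply claim 1 and put
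$$T'=T\cup U\cup\{y_1,y_2\},\qquad S=An(R_1)\cap An(T'),$$
$$Z_1=Z\cup(U\setminus\{x\})\cup\{y_1,y_2\},\qquad Z_2=Z_1\cup S.$$
Successor $i$ consists of $(y_i,B_i)$, $T'$ and $Z_i$.

Condition (i) follows from claim 1 and from (i) for the old state. It implies that $S$ is contained in $An(y_1)\setminus\{y_1\}$ and is disjoint from $An(T'\setminus\{y_1\})$. In particular, $S$ avoids $a$ and $Z_1$. Condition (ii) now follows for both successors.

For (iii), extend the old path through $U$ to $y_i$. Its new vertices lie in $Z_i$. They also lie in $R$, so they have no ancestor in $Z$. The nodes of $Z_1\setminus Z$ belong to $C$, so they are not proper ancestors of any vertex of the path. For $i=2$ the path lies in $T'\setminus\{y_1\}$, so it has no ancestor in $S$ either.

In a distribution obeying $D$, two ancestral sets are independent given their intersection. Applied to $An(R_1)$ and $An(T')$, this gives
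$$\Phi_1=M(a;An(R_1)\mid Z_1)=M(a;S\mid Z_1).$$
The sets $S$, $An(R_2)$ and $Z_1\setminus Z$ all lie in $An(R)$. By the chain rule,
$$\begin{aligned}
\Phi_1+\Phi_2&=M(a;S\mid Z_1)+M(a;An(R_2)\mid Z_1\cup S)\\
&\le M(a;An(R)\mid Z_1)\le M(a;An(R)\mid Z)=\Phi.\qquad\square
\end{aligned}$$

Starting from the initial state, move $m$ times to the successor of smaller value. This is permitted because, before each move,
$$|B|\le\Delta+1+4\Delta(m-1)\le4\Delta m\le t-8\Delta^2.$$
Claim 2 then gives an elementary dependency of strength at most $2^{-m}\Phi_0$. For finite domains $\Phi_0\le H(a)$, which proves (a).

For (b), let $\lambda$ be the least absolute partial correlation of an elementary dependency. We may assume $\lambda>0$. Since $a$ and $w$ share an ancestor, their correlation is at least $\lambda$ in absolute value. The node $w$ shares no ancestor with $\beta(B_0)$, so it is independent of $An(\beta(B_0))$. Hence the squared multiple correlation of $a$ on $An(\beta(B_0))$ is at most $1-\lambda^2$, and $\Phi_0\le\log_2(1/\lambda)$.

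A partial correlation $\rho$ corresponds to strength $-\frac12\log_2(1-\rho^2)$. Therefore
$$\lambda^2/2\le-\tfrac12\ln(1-\lambda^2)\le2^{-m}\ln(1/\lambda)\le2^{-m}/\lambda,$$
which gives $\lambda^3\le2^{1-m}$. □

### Proof of Theorem 3

The skeleton of $D(n,p)$ is the random graph $G(n,p)$. We use the following published facts.

**(F1)** If $np\le1+O(n^{-1/3})$, the largest cycle rank of a component is bounded in probability. In regime (b), whp every component except the largest has at most one cycle [Janson et al., 2000, Chapter 5].

**(F2)** In regime (b), whp the largest component is a subdivision of a multigraph $K$ of minimum degree at least 3, its *kernel*, with trees attached. The kernel has $\Theta(\varepsilon^3n)$ edges. All but $o(\varepsilon^3n)$ of them join vertices of degree 3 and are subdivided at least $\varepsilon^{-1/2}$ times. This is read off the contiguous model of [Ding et al., 2011, Theorem 2]. In that model the kernel degrees are the values at least 3 among $n$ Poisson variables of mean $(2+o(1))\varepsilon$, and the path lengths are geometric with mean $(1+o(1))/\varepsilon$.

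**(F3)** Whp the treewidth of $G(n,d/n)$ is $\Omega(n)$ for each fixed $d>1$ [Lee et al., 2012]. In regime (b), whp the treewidth is $\Theta(\varepsilon^3n)$ [Do et al., 2024].

**Upper bounds.** In regime (a), (F1) gives $r\le\log_2n$ whp. In regime (b), (F1) and (F2) give $r=O(\varepsilon^3n)$. Theorem 1 yields the stated bounds.

For (c) we count ancestral sets. Put $q=1-p$. A set $W$ is ancestral with probability $q^{i(W)}$, where $i(W)$ counts the pairs $u<v$ with $u\notin W$ and $v\in W$. For each member of $W$, record the number of nonmembers preceding it. These numbers form a nondecreasing sequence with sum $i(W)$. Its nonzero terms are an integer partition, which determines $W$ once $|W|$ is given. Thus
$$E[\nu]\le(n+1)\prod_{j\ge1}(1-q^j)^{-1}.$$
Since $q\le e^{-p}$, the logarithm of the product is
$$\sum_{l\ge1}\frac1l\,\frac{q^l}{1-q^l}\le\sum_{l\ge1}\frac1{l^2p}=\frac{\pi^2}{6p}.$$
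By Markov's inequality, $\nu\le n^2e^{\pi^2/(6p)}$ whp, and Theorem 1 applies.

**From the skeleton to an antichain.** Two nodes share an ancestor exactly when a collider-free path joins them. Call a set $F$ of nodes *closed* if every collider-free path between two of its nodes stays in $F$. Ancestral sets are closed.

**Claim 4.** Let $F$ be closed, and let $C$ be the set of its nodes with no child in $F$. Then $C$ is an antichain. Replacing each $c$ by $An(c)\cap F$ in the bags of a tree decomposition of $G_C$ gives a tree decomposition of the skeleton induced on $F$.

*Proof of claim 4:* Directed paths between nodes of $F$ stay in $F$, so $C$ is an antichain. For $v\in F$, the descendants of $v$ in $C$ form a nonempty clique of $G_C$. Hence the new bags containing $v$ form a nonempty subtree. Both ends of a link $u\to v$ within $F$ belong to $An(c)$ for any descendant $c\in C$ of $v$. □

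**Lower bound in (c).** Keep only the first $n'=\lfloor d/p\rfloor$ nodes. They form an ancestral set, so each antichain among them has the same graph $G_C$ as in $D$. They induce a copy of $D(n',p)$, where $n'\to\infty$ and eventually $(1+d)/2\le n'p\le d$. By (F3) and monotonicity, its skeleton has treewidth at least $\tau n'$ whp, for some $\tau=\tau(d)>0$.

Within this smaller DAG, let $L(v)$ be the set of nodes sharing an ancestor with $v$. A collider-free path from $v$ takes $i$ steps against the links and then $j$ steps along them. It is determined by the two sets of nodes visited in these phases. Hence
$$E|L(v)|\le\sum_{i,j\ge0}\binom{n'}i\binom{n'}jp^{i+j}\le e^{2d}.$$
Put $A=\lceil4e^{2d}/\tau\rceil$ and $F=\{v:|L(v)|\le A\}$. The expected number of nodes outside $F$ is at most $\tau n'/4$.

This number has variance $O(n')$. Indeed, $|L(v)|>A$ holds exactly when more than $A$ nodes are reached from $v$ by collider-free paths of length at most $A$. Changing one link therefore affects only nodes within distance $A$ of its ends. By comparison with a branching process, the number of such nodes has bounded second moment. The Efron–Stein inequality bounds the variance by $O(n'^2p)=O(n')$. So whp at most $\tau n'/2$ nodes are outside $F$, and the skeleton on $F$ has treewidth at least $\tau n'/2$.

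If $u$ is an ancestor of $v$, then $L(u)\subseteq L(v)$. Thus $F$ is ancestral. Take $C$ as in claim 4. Each $c\in C$ has at most $A$ ancestors and at most $A$ neighbors in $G_C$. By claim 4, $G_C$ has treewidth at least $\tau n'/(2A)-1$. Since $A$ is a constant, $m(D)=\Omega(n')=\Omega(1/p)$.

**Lower bound in (b).** Subdividing edges and attaching trees cannot raise the treewidth above the larger of 2 and its original value. By (F1)–(F3), whp the kernel $K$ has treewidth $\Omega(\varepsilon^3n)$.

Call a kernel edge *good* if both its ends have degree 3 and its path in $D$ has an interior collider. Given the unlabeled skeleton, the order of the nodes is uniformly random. A sequence of $\ell$ nodes has no interior local maximum with probability $2^{\ell-1}/\ell!$, which tends to zero. By (F2) and Markov's inequality, whp only $o(\varepsilon^3n)$ kernel edges fail to be good. Delete their ends from $K$. The remaining multigraph $K'$ still has treewidth $\Omega(\varepsilon^3n)$.

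Let $F$ be the node set of the subdivision of $K'$. A path between two nodes of $F$ cannot enter an attached tree. To leave $F$ and return, it must traverse a whole kernel edge incident with a vertex of $K'$. Every such edge is good and so contains a collider. Hence $F$ is closed. For the same reason, a collider-free path in $F$ contains at most one kernel vertex.

Take $C$ as in claim 4. A collider-free path from $c\in C$ within $F$ has at most three initial directions. It later branches at most once, in at most two ways. It cannot continue through another member of $C$, which would be a collider. Therefore $G_C$ has degree at most 6.

Contract the interior of each subdivided edge onto one of its ends, recovering $K'$. The set $An(c)\cap F$ lies within the edges incident with $c$, if $c$ is a kernel vertex. Otherwise it lies within the edges incident with the ends of the kernel edge containing $c$. In either case it maps to at most six vertices of $K'$. Claim 4 now gives
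$$\operatorname{tw}(K')+1\le6\,(\operatorname{tw}(G_C)+1).$$
So $G_C$ has bounded degree and treewidth $\Omega(\varepsilon^3n)$, and $m(D)=\Omega(\varepsilon^3n)$.

In both regimes, Theorem 2 supplies the remaining inequality $2^{m(D)}\le\kappa(D)$. □
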